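\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\par\noindent\underline{Proof}\ }{\hfill\rule{2.3mm}{2.3mm}\par\medskip}
\newcommand{\E}{\mathbb{E}}

\title{\bf Sudoku Needs 648 Small Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rules of $9\times9$ Sudoku amount to 810 binary disequalities, known as the \emph{small} constraints. Demoen and Garcia de la Banda proved that at most six of the 27 \texttt{all\_different} constraints can be dropped, and conjectured that at least 648 small constraints must be kept. We prove their conjecture. More generally, for every $n\ge3$, the least number of small constraints that defines Sudoku on an $n^2\times n^2$ board with $n\times n$ boxes is exactly $n^4(n-1)(3n-1)/2$. The proof uses no computer search.
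\end{abstract}

\section{Introduction}

How many pairs of cells must be tested for inequality to certify that a $9\times9$ board, filled with digits from 1 to 9, is a Sudoku solution? We show that the shortest fixed list of such tests has 648 entries.

As a constraint satisfaction problem, Sudoku of size $n$ has one variable with domain $\{1,\dots,n^2\}$ for each cell of an $n^2\times n^2$ board. Every row, column and $n\times n$ box carries an \texttt{all\_different} constraint. Following Demoen and Garcia de la Banda~\cite{DG}, we call these the \emph{big} constraints, and we call the disequalities $x\ne y$ into which they decompose the \emph{small} constraints. A model made of the domain constraints and some big or small constraints \emph{is Sudoku} if it has the same solutions as the full model. The omitted constraints then form a \emph{redundant} set.

The main theorem of~\cite{DG} says that for $n=3$ the largest redundant sets of big constraints have six elements. One of these sets leaves 648 of the 810 small constraints, and it was checked by computer that none of the 648 can be removed. This does not exclude a smaller model whose missing disequalities are scattered over the board. That no such model exists was left in~\cite{DG} as a conjecture, and we know of no later proof. We determine the optimum over all sets of small constraints, for every size from 3 on.

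\begin{theorem}\label{main}
Let $n\ge3$. The largest redundant sets of small constraints for Sudoku of size $n$ have $n^4(n-1)$ elements. Equivalently, the least number of small constraints in a model that is Sudoku and has no big constraints is
\[
\frac{n^4(n-1)(3n-1)}{2}.
\]
For the $9\times9$ board this number is $648$.
\end{theorem}

Section~\ref{terms} fixes the terminology, and Section~\ref{graph} represents the board by a graph. Section~\ref{constructive} contains two constructive lemmas: one builds large redundant sets, and the other completes a board on which two values have been placed. With the latter we prove three negative lemmas, which exhibit sets that are not redundant (Section~\ref{negative}). Section~\ref{bound} applies them to a random sample of small constraints and proves Theorem~\ref{main}, first for $n=3$ and then for larger $n$. Section~\ref{big} recovers the result on big constraints. Related work is discussed in Section~\ref{conclusion}.

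\section{Terminology}\label{terms}

Throughout, $n\ge3$. A \emph{line} is a row or a column, and a \emph{region} is a line or a box. A \emph{band} is a horizontal strip of $n$ boxes, a \emph{stack} is a vertical one, and a \emph{chute} is a band or a stack. The lines \emph{of} a band are its $n$ rows, and the lines of a stack are its $n$ columns. The regions of a chute are its $n$ lines and its $n$ boxes.

We identify a small constraint with its two cells, and reserve the word \emph{pair} for two cells in a common region. A pair is
\begin{itemize}
\item \emph{long} if it lies in a line but not in a box;
\item \emph{diagonal} if it lies in a box but not in a line;
\item \emph{short} if it lies in both a line and a box.
\end{itemize}
Put $q=n^2(n-1)/2$. Each line contains $nq$ long pairs. Each box contains $(n-1)q$ diagonal pairs, $q$ horizontal short pairs and $q$ vertical short pairs. There are therefore $n^2(3n+1)q$ pairs, and Theorem~\ref{main} says that the largest redundant sets consist of $2n^2q$ of them.

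A \emph{filling} gives every cell a value in $\{1,\dots,n^2\}$. It \emph{violates} a pair whose two cells receive the same value. An \emph{obstruction} is a nonempty set that consists of exactly the pairs violated by some filling. Thus a set of pairs is redundant if and only if it contains no obstruction.

\section{A Graph Representation of the Board}\label{graph}

Let $K$ be the complete bipartite graph whose vertices are the $n$ bands and the $n$ stacks. We identify the edge $vw$ with the box in which the chutes $v$ and $w$ meet. Let $H$ be the multigraph obtained from $K$ by adding a vertex $\infty$ and, for every line of every chute $v$, an edge from $v$ to $\infty$. The edges of $H$ are then the $3n^2$ regions, and the edges at a chute are the regions of that chute.

A cycle of $H$ has one of three shapes:
\begin{itemize}
\item two lines of one chute;
\item a cycle of $K$, which consists of boxes only;
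\item a path $v_0v_1\dots v_l$ of $K$ with $l\ge1$, together with a line of $v_0$ and a line of $v_l$.
\end{itemize}
Spanning trees of $H$ will give redundant sets, and each shape of cycle will give a negative lemma.

\section{Two Constructive Lemmas}\label{constructive}

Suppose that a filling satisfies the big constraints of all regions of a chute but one. Then each value occurs $n$ times in the chute, and $n-1$ of these occurrences lie outside the remaining region. So that region is satisfied too. This \emph{chute rule} is the content of Lemmas 4.1 and 4.2 of~\cite{DG}, and it gives the easy half of Theorem~\ref{main}.

\begin{lemma}\label{tree}
Let $Y$ be a spanning tree of $H$. For each chute $v$, let $u_v$ be the first edge on the path in $Y$ from $v$ to $\infty$, and let $F_v$ consist of the pairs that lie in $u_v$ and in no other region of $v$. Then $\bigcup_vF_v$ is redundant and has $2n^2q$ elements.
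\end{lemma}
\begin{proof}
If $u_v$ is a line, then $F_v$ consists of its long pairs. If $u_v$ is a box $vw$, then $F_v$ consists of its diagonal pairs and of its short pairs in lines of $w$. So the $2n$ sets $F_v$ are disjoint and have $nq$ elements each.

Take a filling that violates no pair outside their union, and root $Y$ at $\infty$. We show by induction from the leaves that all regions of each chute $v$ are satisfied. Suppose that a pair $p$ in a region of $v$ other than $u_v$ is violated. Then $p\in F_w$ for some $w\ne v$. As $p$ lies in both chutes, $u_w$ is the box $vw$. Hence $w$ is a child of $v$, and $u_w$ is satisfied by induction, a contradiction. The chute rule now shows that $u_v$ is satisfied as well.
\end{proof}

To build obstructions we will place the values 1 and 2 by hand. The second lemma supplies the other values. It uses K\"onig's theorem~\cite{Konig}: the edges of a $d$-regular bipartite multigraph can be partitioned into $d$ perfect matchings.

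Let $X$ be a set with exactly two cells in every region. A chute is \emph{spread} if, in each of its boxes, the two cells of $X$ lie on different lines of the chute.

\begin{lemma}\label{complete}
Suppose that all stacks but at most one are spread, or that all bands but at most one are spread. Then the cells outside $X$ can be filled with $3,\dots,n^2$ so that each of these values occurs once in every region.
\end{lemma}
\begin{proof}
By symmetry we may assume that all stacks other than a stack $s$ are spread. Split the values $3,\dots,n^2$ into groups $V_1,\dots,V_n$ of sizes $k_1=k_2=n-1$ and $k_3=\dots=k_n=n$. We first label the cells outside $X$ with $1,\dots,n$ so that every region has $k_t$ cells labelled $t$. We then replace the label $t$ by values from $V_t$.

\smallskip
\emph{Labels outside $s$.} Consider a stack other than $s$. Call the intersection of one of its boxes with one of its columns a \emph{segment}. The segments are the edges of a complete bipartite graph between the boxes and the columns, and those that meet $X$ form a 2-regular subgraph. By K\"onig's theorem the segments split into perfect matchings $M_1,\dots,M_n$, where $M_1\cup M_2$ is this subgraph. Give label $t$ to the cells outside $X$ in the segments of $M_t$. Each box and each column of the stack now has $k_t$ cells labelled $t$, all in one segment.

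\smallskip
\emph{Labels inside $s$.} Give each row two \emph{tokens}, one for each of its cells in $X$, and call them \emph{mates}. A token has type 0 if its cell lies in $s$. Otherwise its cell lies in a segment of $M_1$ or $M_2$, and it has type 1 or 2 accordingly. Each band has $n-1$ tokens of type 1 and $n-1$ of type 2.

Place each token of type 0 in the column of its cell. Distribute the others over the columns of $s$ so that each column receives $n-1$ tokens of type 1 and $n-1$ of type 2. Every column then holds $2n$ tokens. Call a row \emph{bad} if its tokens are in the same column, and choose a distribution with the fewest bad rows. We claim that it has none.

Suppose that a bad row has its tokens in column $c$. They are not both of type 0, so we may assume that one has type 1. If some token of type 1 outside $c$ had its mate outside $c$, exchanging these two tokens of type 1 would reduce the number of bad rows. Hence all $(n-1)^2$ tokens of type 1 outside $c$ have their mates among the other $2n-2$ tokens in $c$. This is impossible for $n\ge4$. For $n=3$, all four other tokens in $c$ are such mates, and one of them, $y$, has type 2. Let $c'$ be the column of the mate of $y$, and exchange $y$ with a token $z$ of type 2 in the column other than $c$ and $c'$. The mate of $z$ is not in $c$, so no row becomes bad. Now the mate of $y$ is a token of type 1 outside $c$ whose own mate is outside $c$. The first exchange therefore applies, a contradiction.

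So the tokens of each row occupy two different cells of that row in $s$, and those of type 0 occupy exactly the cells of $X$. Give label $t\in\{1,2\}$ to the cells with a token of type $t$. The cells of $s$ without a token number $n-2$ in each row and $n(n-2)$ in each column. Divide those of each column into $n$ sets of size $n-2$, and apply K\"onig's theorem to the bipartite graph between the rows and these sets. This labels the remaining cells so that each of $3,\dots,n$ occurs in $s$ once per row and $n$ times per column.

The columns and boxes of $s$ now have $k_t$ cells labelled $t$. So does every row. Indeed, a row has $n-1$ cells in segments of the matchings $M_t$. For $t\le2$, each of them either is labelled $t$ or contributes a token of type $t$. For $t\ge3$, all of them are labelled $t$, and so is one cell in $s$.

\smallskip
\emph{Values.} Fix $t$. The cells labelled $t$ in $s$ are the edges of a $k_t$-regular bipartite multigraph between its boxes and its columns. Split it into perfect matchings and give each matching its own value from $V_t$. Likewise, the cells labelled $t$ in a band form a $k_t$-regular bipartite multigraph between its rows and its boxes. Split this into perfect matchings too. Each of them has exactly one cell in $s$, and we give the whole matching the value of that cell.

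All rows, all boxes and the columns of $s$ now contain each value of $V_t$ once. In any other column, the $k_t$ cells labelled $t$ lie in a single box, so their values are distinct as well.
\end{proof}

\section{Obstructions from Cycles}\label{negative}

A \emph{loaded cycle} is a cycle $Z$ of $H$ with a pair $p_u$ in each region $u$ of $Z$, subject to two rules.
\begin{itemize}
\item The pairs of lines are long and the pairs of boxes are diagonal, except that a line and a box that are consecutive on $Z$ may have the same short pair.
\item If a line $L$ and a box $b$ are consecutive on $Z$, then $p_L\cap b=p_b\cap L$.
\end{itemize}
A chute $v$ is \emph{tight} if it contains two boxes of $Z$ whose pairs meet the same two lines of $v$. We look for conditions under which the pairs of a loaded cycle form an obstruction.

\subsection{Placing Two Values}\label{recipe}

Colour the regions of $Z$ with 1 and 2 as follows. If $Z$ consists of two lines, they get different colours. Otherwise the colours of the boxes alternate, and a line gets the colour of the box next to it on $Z$. We seek disjoint sets $X_1,X_2$ of cells such that
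\begin{itemize}
\item if $u$ is a region of $Z$ of colour $i$, then $X_i\cap u=p_u$ and $X_{3-i}\cap u=\emptyset$;
\item every other region contains one cell of $X_1$ and one cell of $X_2$.
\end{itemize}
Then $X=X_1\cup X_2$ has two cells in every region. If Lemma~\ref{complete} applies to $X$, writing $i$ in the cells of $X_i$ gives a filling that violates exactly the pairs $p_u$.

The two sets are already determined in the boxes of $Z$. Call the other boxes \emph{free}. Choosing the cell of $X_i$ in a free box means choosing its row and its column. So for each chute $v$ we need a map $f_{v,i}$ from the free boxes of $v$ to the lines of $v$. If $L$ is a line of $Z$ of colour $i$, then a cell of $p_L$ in a free box is a \emph{pin} of colour $i$. It prescribes the value of $f_{v,i}$ at that box, for both chutes $v$ through the box.

Call a line of $v$ \emph{$i$-vacant} if it is not in $Z$ and does not meet the pair of a box of colour $i$. Call a free box of $v$ \emph{$i$-vacant in $v$} unless it meets $p_L$ for a line $L$ of $v$ of colour $i$; in that case $f_{v,i}$ must send it to $L$. The requirements on $X_i$ hold provided that each $f_{v,i}$ respects the pins and maps the $i$-vacant boxes bijectively to the $i$-vacant lines. These are equally numerous:
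\begin{center}
\begin{tabular}{lc}
\hline
Regions of $v$ in $Z$ & Number of $i$-vacant boxes, and of $i$-vacant lines\\
\hline
none & $n$\\
two lines, or two boxes & $n-2$\\
a line and a box of colour $3-i$ & $n-1$\\
a line $L$ and a box $b$ of colour $i$ & $n-3+|p_L\cap b|$\\
\hline
\end{tabular}
\end{center}
The last entry uses $p_L\cap b=p_b\cap L$. In particular, $f_{v,i}$ exists if no value is prescribed on the $i$-vacant boxes, or if just one is prescribed and it is an $i$-vacant line.

Say that $v$ is \emph{separated} if $f_{v,1}$ and $f_{v,2}$ differ at every free box of $v$. We use three facts.
\begin{itemize}
\item[(S1)] If every free box lies in a separated chute, then $X_1$ and $X_2$ are disjoint.
\item[(S2)] A separated chute is spread, unless it has a line $L$ in $Z$ with $p_L$ short.
\item[(S3)] Suppose that $v$ contains no pin of colour $i$, and that $n\ge4$ or $v$ is not tight. Then, given $f_{v,3-i}$, we can choose $f_{v,i}$ so that $v$ is separated.
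\end{itemize}
The first two are immediate. In (S3), all free boxes of $v$ are $i$-vacant. Each has to avoid one line, and each $i$-vacant line has to be avoided by at most one box. A suitable bijection therefore exists if there are at least two free boxes. Otherwise $n=3$ and $v$ has two boxes in $Z$. The two maps then send the free box to the lines missed by the two pairs, and these lines differ because $v$ is not tight.

\subsection{Three Negative Lemmas}

\begin{lemma}\label{lines}
Two long pairs in different lines of one chute form an obstruction.
\end{lemma}
\begin{proof}
Say that the chute is a band $v$. No stack lies on $Z$, and each has at most one pin of each colour, so all the maps exist. By (S3) we can separate all bands other than $v$ and all stacks without pins. In a box of $v$ with a pin of colour $i$, the cell of $X_i$ lies on a row that $X_{3-i}$ avoids. Every other box lies in a separated chute. So $X_1$ and $X_2$ are disjoint. All bands other than $v$ are spread, and Lemma~\ref{complete} applies.
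\end{proof}

\begin{lemma}\label{boxes}
Choose a diagonal pair in each box of a cycle $Z$ of $K$. These pairs form an obstruction in each of the following cases:
\begin{itemize}
\item[(a)] $n\ge4$;
\item[(b)] $n=3$ and $Z$ has length four;
\item[(c)] $n=3$, $Z$ has length six, and there are three consecutive chutes on $Z$ none of which is tight.
\end{itemize}
\end{lemma}
\begin{proof}
There are no pins. In case (a) we separate all chutes and apply Lemma~\ref{complete}. For $n=3$ we separate all chutes that are not tight.

In case (c), a free box joins two opposite chutes of $Z$, and one of these is among the three given chutes. So (S1) applies. Two of the three chutes are both bands or both stacks, so Lemma~\ref{complete} applies too.

In case (b), every free box lies in a chute outside $Z$, so (S1) applies again. Lemma~\ref{complete} applies unless all four chutes of $Z$ are tight. Up to symmetry this leaves two configurations, and the Appendix gives a filling for each.
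\end{proof}

\begin{lemma}\label{paths}
Consider a loaded cycle made of a path $v_0\dots v_l$ of $K$ with $l\ge1$, a line $L$ of $v_0$ and a line $L'$ of $v_l$. Let $e$ and $e'$ be the pairs of $L$ and $L'$, and let $g_k$ be the pair of the box $v_{k-1}v_k$. Suppose that
\begin{itemize}
\item[(a)] no chute is tight;
\item[(b)] for every odd $k$ with $3\le k\le l$, no line of $v_k$ meets both $e$ and $g_k$, and no line of $v_{l-k}$ meets both $e'$ and $g_{l-k+1}$;
\item[(c)] if $l$ is odd and $l\ge3$, then one of $e,e'$ misses the box $v_0v_l$, and the other does not contain the cell $L\cap L'$.
\end{itemize}
Then $\{e,g_1,\dots,g_l,e'\}$ is an obstruction.
\end{lemma}
Conditions (b) and (c) are vacuous for $l\le2$.

\medskip
\begin{proof}
Give $L$ colour 1. Then the box $v_{k-1}v_k$ has colour 1 exactly when $k$ is odd, and $L'$ has colour 1 exactly when $l$ is odd.

Consider a pin of $e$, in a free box $v_0w$. It gives the only prescribed value of $f_{w,1}$ on the boxes that are 1-vacant in $w$. Indeed, if $e'$ has colour 1 and meets $w$, then $w=v_l$, and the boxes meeting $e'$ are not 1-vacant in $w$. We must check that the box $v_0w$ and the line of $w$ through the pin are both 1-vacant in $w$. This is clear if $w$ is not on the path. Otherwise $w=v_k$ for an odd $k\ge3$. The claim then follows from (b) if $k<l$, and from (b) and (c) if $k=l$. The same argument applies to the pins of $e'$. So all the maps exist.

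Suppose that $l$ is odd, or that both $e$ and $e'$ are short. Then there is no pin of colour 2, and by (a) and (S3) we can separate all chutes. Only $v_0$ and $v_l$ can fail to be spread. Hence at most one band fails or at most one stack fails, and Lemma~\ref{complete} applies.

In the remaining case $l$ is even and at most one of $e,e'$ is short. Say that $v_0$ and $v_l$ are bands. The pins of colour 1 lie in $v_0$ and those of colour 2 lie in $v_l$, so we can separate all bands. At most one of them fails to be spread, and Lemma~\ref{complete} applies once more.
\end{proof}

\section{The Size of a Redundant Set}\label{bound}

Fix a redundant set $F$ of pairs. We must show that $|F|\le2n^2q$.

By Lemma~\ref{lines}, each chute $v$ has a line $L_v$ such that no other line of $v$ contains a long pair of $F$. Next consider the boxes that contain a diagonal pair of $F$. By Lemma~\ref{boxes}, they form a forest in $K$ if $n\ge4$. For $n=3$ they contain no 4-cycle. Since a chord of a 6-cycle in $K$ creates a 4-cycle, they form a forest or exactly a 6-cycle.

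If these boxes form a forest, let $T$ be a spanning tree of $K$ that contains them; this is the \emph{tree case}. Otherwise let $T$ be the 6-cycle; this is the \emph{hexagon case}, and it requires $n=3$.

\subsection{A Random Sample of Small Constraints}

We estimate $|F|$ by sampling pairs. Each sampled pair will be uniform among the pairs of its kind, but the choices are correlated so that they fit together into loaded cycles.

In each chute, number the boxes by $\mathbb{Z}_n$ and number the lines by $\mathbb{Z}_n$. All these numberings are uniformly random and independent. If the box $vw$ has number $j$ in $v$, let $\lambda_0(v,w)$ and $\lambda_1(v,w)$ be the lines of $v$ numbered $j$ and $j+1$. We say that $v$ \emph{assigns} these lines to the box. Each line of $v$ is assigned to exactly two boxes. As $n\ge3$, no two boxes of $v$ are assigned the same two lines.

For each ordered pair $(v,w)$ of chutes adjacent in $K$, we now select a line $\tau(v,w)$ of $w$. If $vw\in T$, put
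\[
\tau(v,w)=\begin{cases}\lambda_1(w,v)&\text{if }L_v=\lambda_1(v,w),\\ \lambda_0(w,v)&\text{otherwise.}\end{cases}
\]
If $vw\notin T$, choose $\tau(v,w)$ uniformly, with fresh randomness, from the following nonempty set $\Lambda(v,w)$.
\begin{itemize}
\item In the tree case, let $u$ be the neighbour of $w$ on the path in $T$ from $v$ to $w$. Then $\Lambda(v,w)$ consists of the $n-2$ lines of $w$ other than $\lambda_0(w,u)$ and $\lambda_1(w,u)$.
\item In the hexagon case, let $u$ and $u'$ be the neighbours of $w$ in $T$. Then $\Lambda(v,w)$ consists of the lines of $w$ other than $\tau(u,w)$ and $\tau(u',w)$.
\end{itemize}
The sample has three kinds of pairs.
\begin{itemize}
\item For each box $vw\in T$, the diagonal pair $g_{vw}$ has the cells $\lambda_t(v,w)\cap\lambda_t(w,v)$ for $t=0,1$.
\item For each ordered pair $(v,w)$, the short pair $h(v,w)$ has the cells $\lambda_t(v,w)\cap\tau(v,w)$ for $t=0,1$.
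\item For each chute $v$, the long pair $e_v$ has the cells $L_v\cap\tau(v,w)$, for the two boxes $vw$ to which $v$ assigns $L_v$.
\end{itemize}
For a box $b=vw$, the definitions give
\begin{equation}\label{fit}
e_v\cap b=h(v,w)\cap L_v,\qquad\text{and}\qquad e_v\cap b=g_b\cap L_v\ \text{ if }b\in T.
\end{equation}
Both $g_{vw}$ and $h(v,w)$ meet exactly the two lines of $v$ assigned to $vw$. So pairs of these forms in two different boxes of $v$ never make $v$ tight. This verifies condition (a) in every use of Lemma~\ref{paths} in this section.

Let $m_e$, $m_g$ and $m_h$ count the sampled long, diagonal and short pairs that belong to $F$.

\begin{lemma}\label{average}
$|F|=q\,\E[\,n\,m_e+(n-1)\,m_g+m_h\,]$.
\end{lemma}
\begin{proof}
Clearly $g_b$ is uniform among the $(n-1)q$ diagonal pairs of $b$.

Let $v$ be a band; stacks are symmetric. Condition on both numberings of every band and on the box numberings of the stacks. The rule for $\tau(v,w)$ selects a line number of $w$ using only these data and fresh randomness. The line numberings of the stacks are still uniform and independent. Hence the lines $\tau(v,w)$, for the different stacks $w$, are uniform, independent of each other, and independent of the numberings of $v$.

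The two lines assigned by $v$ to a given box are uniform, and so are the two boxes to which $v$ assigns $L_v$. It follows that $h(v,w)$ is uniform among the $q$ short pairs of $vw$ that lie in lines of $w$, and that $e_v$ is uniform among the $nq$ long pairs of $L_v$. By the choice of $T$ and of the lines $L_v$, every pair of $F$ belongs to exactly one of these ranges. The formula follows by linearity of expectation.
\end{proof}

\subsection{Applying the Negative Lemmas}

The lemmas of this subsection hold for every outcome of the random choices.

\begin{lemma}\label{one}
For each chute $v$, at most one of $e_v$ and the $n$ pairs $h(v,w)$ belongs to $F$.
\end{lemma}
\begin{proof}
By (\ref{fit}), the pairs $e_v$ and $h(v,w)$ load the cycle made of $L_v$, the box $vw$ and the line $\tau(v,w)$. For $w\ne w'$, the pairs $h(v,w)$ and $h(v,w')$ load the cycle made of the path $wvw'$ and the lines $\tau(v,w)$ and $\tau(v,w')$. Both sets are obstructions by Lemma~\ref{paths}.
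\end{proof}

Call $v$ \emph{idle} if none of these $n+1$ pairs belongs to $F$. Call a box $b\in T$ \emph{active} if $g_b\in F$. In the hexagon case no four consecutive boxes are active. Otherwise their sampled pairs, together with any diagonal pairs of $F$ in the other two boxes, would form an obstruction by Lemma~\ref{boxes}(c). So in both cases the active boxes form a forest on the $2n$ chutes, and in the hexagon case its paths have length at most three.

For $b=vw\in T$, let $P(v,w)$ be the set of long pairs $e\in F$ in $L_v$ such that
\begin{itemize}
\item $e\cap b=g_b\cap L_v$, and
\item every cell of $e$ in a box $vu\notin T$ lies on a line in $\Lambda(v,u)$.
\end{itemize}
By (\ref{fit}), if $e_v\in F$ then $e_v\in P(v,w)$ for every neighbour $w$ of $v$ in $T$. The definition of $\Lambda$ also gives the following.
\begin{itemize}
\item[$(*)$] In the tree case, let $v_0\dots v_k$ be a path in $T$ with $k$ odd and $k\ge3$, and let $e\in P(v_0,v_1)$. Then no line of $v_k$ meets both $e$ and $g_{v_{k-1}v_k}$.
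\end{itemize}

Call $(v,w)$ an \emph{arrow}, with \emph{head} $w$, if $vw$ is active and $P(v,w)\ne\emptyset$. Two arrows $(v_0,v_1)$ and $(v_l,v_{l-1})$ \emph{face each other at distance $l$} if $v_0\dots v_l$ is a path of active boxes, with $l\ge1$. An arrow is \emph{opposed} if it faces some arrow.

\begin{lemma}\label{odd}
If two arrows face each other at distance $l$, then $l$ is odd and $l\ge3$. In particular, different arrows have different heads.
\end{lemma}
\begin{proof}
Take $e\in P(v_0,v_1)$ and $e'\in P(v_l,v_{l-1})$. With the sampled diagonal pairs along the path, they load a cycle, and all its pairs belong to $F$. If $l\le2$, Lemma~\ref{paths} gives an obstruction. If $l$ is even and $l\ge4$, we are in the tree case. Then $(*)$ gives condition (b), condition (c) is vacuous, and we have an obstruction again. Finally, different arrows with the same head would face each other at distance two.
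\end{proof}

Arrows at larger odd distances need not give an obstruction, because condition (c) can fail. The next lemma shows that they force other sampled pairs out of $F$.

\begin{lemma}\label{idle}
The head of an opposed arrow is idle.
\end{lemma}
\begin{proof}
Let $(v_0,v_1)$ face $(v_l,v_{l-1})$, so that $l$ is odd and $l\ge3$. Take $e\in P(v_0,v_1)$ and $e'\in P(v_l,v_{l-1})$.

If $e_{v_1}\in F$, then $(v_1,v_0)$ is an arrow that faces $(v_0,v_1)$ at distance one, against Lemma~\ref{odd}.

If $h(v_1,w)\in F$ with $w\ne v_0$, then $e$, $g_{v_0v_1}$ and $h(v_1,w)$ load the cycle made of the path $v_0v_1w$ and the lines $L_{v_0}$ and $\tau(v_1,w)$. They form an obstruction by Lemma~\ref{paths}.

Finally suppose that $h=h(v_1,v_0)\in F$. This pair lies in the line $L=\tau(v_1,v_0)$ of $v_0$. The box $v_0v_l$ is not in $T$; in the hexagon case this holds because $l=3$. Moreover $L\notin\Lambda(v_l,v_0)$. In the hexagon case this is the definition, and in the tree case $L$ is one of $\lambda_0(v_0,v_1)$ and $\lambda_1(v_0,v_1)$. Hence $e'$ misses $L$.

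Consider the cycle made of $L$, the path $v_0\dots v_l$ and $L_{v_l}$. Load $L$ and $v_0v_1$ with $h$, the other boxes with their sampled diagonal pairs, and $L_{v_l}$ with $e'$. Condition (c) of Lemma~\ref{paths} holds because $h$ misses $v_0v_l$ and $e'$ misses $L$. Condition (b) holds for $h$, which misses every $v_k$ with $k\ge3$. It holds for $e'$ and $k=l$ because $e'$ misses $L$. For $e'$ and $3\le k<l$ we are in the tree case, and it follows from $(*)$. So $F$ contains an obstruction, a contradiction.
\end{proof}

We can now count. Let $C$ be the number of components of the active forest, including isolated chutes. Let $I$ be the number of idle chutes and $R$ the number of opposed arrows. Then $m_g=2n-C$, and Lemma~\ref{one} gives $m_h=2n-m_e-I$. Therefore
\[
n\,m_e+(n-1)\,m_g+m_h=2n^2+(n-1)(m_e-C)-I.
\]
If $e_v,e_{v'}\in F$ for two chutes of one component, then the ends of the path between them carry arrows that face each other. By Lemma~\ref{odd}, one of $v,v'$ is a band and the other is a stack. So a component has at most two chutes $v$ with $e_v\in F$. Let $D$ be the number of components with two, so that $m_e\le C+D$. Lemmas~\ref{odd} and~\ref{idle} give $I\ge R$. With Lemma~\ref{average} we obtain
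\begin{equation}\label{key}
\frac{|F|}{q}\le 2n^2+\E[\,(n-1)D-R\,].
\end{equation}

\subsection{No Model with 647 Small Constraints is Sudoku}

Let $n=3$. Each component counted by $D$ contains two opposed arrows, so $R\ge2D$ in every outcome. By (\ref{key}),
\[
|F|\le18q=162.
\]
Hence at least $810-162=648$ small constraints must be kept, as conjectured in~\cite{DG}.

\subsection{Puzzles of Larger Size}

For $n\ge4$ we bound the last term of (\ref{key}) on average. The point is that arrows can face each other only if at least one of them has a very restricted set of long pairs.

\begin{lemma}\label{large}
If $n\ge4$, then $(n-1)\,\E[D]\le\E[R]$.
\end{lemma}
\begin{proof}
We are in the tree case. Give each ordered pair $(v,w)$ with $vw\in T$ a weight $\omega(v,w)$. The weight is 0 unless $(v,w)$ is an opposed arrow. An opposed arrow has weight 1 if all pairs of $P(v,w)$ contain a common cell in a box outside $T$. Failing that, it has weight $1/2$ if they all meet a common box outside $T$, and weight 0 otherwise.

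We claim that arrows $(v_0,v_1)$ and $(v_l,v_{l-1})$ that face each other have total weight at least 1. By Lemma~\ref{odd}, $v_0v_l$ is a box outside $T$. If all pairs of $P(v_0,v_1)$ and of $P(v_l,v_{l-1})$ meet it, both weights are at least $1/2$. Otherwise we may assume that some $e'\in P(v_l,v_{l-1})$ misses it. Any $e\in P(v_0,v_1)$, together with $e'$ and the sampled diagonal pairs along the path, loads a cycle with pairs of $F$. Conditions (a) and (b) of Lemma~\ref{paths} hold, the latter by $(*)$. So (c) fails, and $e$ contains the cell $L_{v_0}\cap L_{v_l}$. Thus $\omega(v_0,v_1)=1$, which proves the claim. Applying it to each component counted by $D$ gives
\begin{equation}\label{weights}
D\le\sum_{(v,w)}\omega(v,w)\,\mathbf{1}[e_v\in F].
\end{equation}

Fix $(v,w)$. Condition on the numberings of all chutes other than $v$, and on the lines $\lambda_0(v,w)$ and $\lambda_1(v,w)$. These data determine $g_{vw}$ and the sets $\Lambda(v,u)$, and hence $P(v,w)$. For each path $v_0\dots v_l$ in $T$ with $v_0=v$ and $v_1=w$, they determine the sampled diagonal pairs along it. They also determine $P(v_l,v_{l-1})$. Indeed, the only set $\Lambda(v_l,u)$ that can involve the numberings of $v$ is $\Lambda(v_l,v)$, and it consists of the lines other than $\lambda_0(v,w)$ and $\lambda_1(v,w)$. So the data determine whether $(v,w)$ is an opposed arrow, and they determine its weight.

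Under this conditioning, the $n-1$ boxes of $v$ other than $vw$ are equally likely to be assigned $L_v$. Hence $e_v$ meets a given one of them with probability at most $2/(n-1)$. If $e_v$ meets a box $vu\notin T$, its cell there is uniform among $n-2$ possibilities, by the fresh choice of $\tau(v,u)$. So $e_v$ contains a given cell of that box with probability at most
\[
\frac{2}{(n-1)(n-2)}\le\frac1{n-1}.
\]
Recall that $e_v\in F$ implies $e_v\in P(v,w)$. The conditional expectation of $\omega(v,w)\mathbf{1}[e_v\in F]$ is therefore at most $1/(n-1)$ if $(v,w)$ is an opposed arrow, and it is 0 otherwise. Taking expectations in (\ref{weights}) proves the lemma.
\end{proof}

By (\ref{key}), we now have $|F|\le2n^2q=n^4(n-1)$ for every $n\ge3$. Lemma~\ref{tree} attains this bound. The number of remaining pairs is $n^2(3n-1)q=n^4(n-1)(3n-1)/2$, and Theorem~\ref{main} is proved.

\section{Redundancy for the Big Constraints}\label{big}

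The same lemmas give the main theorem of~\cite{DG} without enumeration, together with the extension to size $n$ suggested there. We include this for comparison and claim no novelty for it, in view of the matroid treatment in~\cite{MO,Schweer}.

\begin{corollary}\label{bigcor}
For $n\ge3$, a set of big constraints is redundant if and only if its regions contain no cycle of $H$. The largest such sets have $2n$ elements.
\end{corollary}
\begin{proof}
A set without cycles extends to a spanning tree of $H$, which has $2n$ edges. Rooting the tree at $\infty$ and applying the chute rule from the leaves recovers all its constraints.

Conversely, a long or diagonal pair lies in only one region. So it suffices to load any given cycle with long and diagonal pairs that form an obstruction. For two lines, use Lemma~\ref{lines}. For a cycle of boxes, choose the pairs so that no chute is tight and use Lemma~\ref{boxes}.

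For the third shape, use the notation of Lemma~\ref{paths}. Choose diagonal pairs such that no chute is tight, $g_1$ meets $L$, and $g_l$ meets $L'$. Let $e$ consist of $g_1\cap L$ and a cell of $L$ in a box $v_0w$ with $w\notin\{v_1,v_l\}$. Such a box exists since $n\ge3$, and condition (b) excludes at most two of its $n$ cells on $L$. Choose $e'$ in the same way. Then (a), (b) and (c) hold.
\end{proof}

\section{Discussion and Conclusion}\label{conclusion}

The closest earlier work is that of Demoen and Garcia de la Banda~\cite{DG}. The chute rule, the models with 648 small constraints and the conjecture are theirs, as is the idea of refuting redundancy by a filling in which only two values are misplaced. Together with Codish, they found by computer a locally minimal set of 648 small constraints inside each of their 39 optimal models of big constraints. Theorem~\ref{main} shows that all these sets have minimum size. In a separate paper they classified the redundant sets of disequalities for Latin squares~\cite{Latin}, where boxes play no role.

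The big constraints were also studied by Je\v{r}\'abek, Brunault, Huynh and others on MathOverflow~\cite{MO}. They showed that entailment among big constraints is the closure operation of a matroid. Schweer~\cite{Schweer} gives an account of the $9\times9$ problem in terms of circuits, and the graph $H$ is a way to picture this matroid. The matroid does not by itself bound the number of redundant small constraints, since a model may omit a few pairs from each region of a circuit. The new part of the present paper is the upper bound on $|F|$, with the completion lemma and the obstructions on which it rests.

Two of the tools are familiar from elsewhere. Edge colouring of bipartite graphs is a standard method for completing Latin squares, and Mahdian and Mahmoodian~\cite{MM} use it for Sudoku rectangles. Bounding a family by its intersection with a random cyclic arrangement is the idea of Katona's proof of the Erd\H{o}s--Ko--Rado theorem~\cite{Katona}.

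Theorem~\ref{main} has a simple reading. Dropping one row constraint from every band and one column constraint from every stack removes $2n\cdot nq$ small constraints. For $n\ge3$, no choice of individual disequalities removes more. We have not treated $n=2$ or rectangular boxes, and a description of all redundant sets of small constraints, like the one known for Latin squares, is left open.

\section*{Appendix: The Two Remaining Fillings for Lemma~\ref{boxes}}

Let $n=3$, and suppose that all four chutes of a 4-cycle of boxes are tight. Write $(r,c)$ for the cell in row $r$ and column $c$. By permuting bands, stacks and lines within chutes, we may assume that the four pairs lie in rows $1,2,4,5$ and columns $1,2,4,5$. By exchanging rows 1 and 2, then columns 4 and 5, and then rows 4 and 5 as needed, we may assume that three of the pairs are
\[
\{(1,1),(2,2)\},\qquad\{(1,4),(2,5)\},\qquad\{(4,1),(5,2)\}.
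\]
The fourth is $\{(4,4),(5,5)\}$ or $\{(4,5),(5,4)\}$. In the first case, the following filling violates exactly the four pairs, which are shown in bold.
\[
\begin{array}{|ccc|ccc|ccc|}
\hline
\mathbf{1}&4&7&\mathbf{2}&6&3&5&8&9\\
8&\mathbf{1}&9&5&\mathbf{2}&4&3&6&7\\
3&5&6&8&9&7&1&2&4\\
\hline
\mathbf{2}&9&8&\mathbf{1}&3&5&4&7&6\\
7&\mathbf{2}&3&4&\mathbf{1}&6&8&9&5\\
5&6&4&7&8&9&2&3&1\\
\hline
6&7&1&3&4&2&9&5&8\\
4&3&5&9&7&8&6&1&2\\
9&8&2&6&5&1&7&4&3\\
\hline
\end{array}
\]
For the second case, exchange the entries in columns 4 and 5 within each of the rows 4, 5 and 7. This preserves the multiset of values in every region, and moves the fourth violated pair to $\{(4,5),(5,4)\}$.

\end{document}
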